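\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\pa}{\mathrm{pa}}

\title{Estimation of graphical models under $\chi^2$-divergence:\\ connected sets determine the price of confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a distribution on $d$ points under $\chi^2$-divergence with confidence $1-\delta$ costs an overhead of order $\sqrt d\log(1/\delta)/n$. We ask what the $d$ in this overhead counts. We show that in every discrete hierarchical log-linear model, it counts the ways of modifying a configuration on a connected set of variables. For an Ising model, this is the number of connected vertex subsets of the graph. Our bounds have universal constants and need no assumption on the interactions, and we identify the leading constant at high confidence. The upper bound uses an extension of additive smoothing based on mutation and recombination. We also prove that an estimator with values in the model can achieve the rate $1/n$ if and only if the model is decomposable. On the four-cycle, such estimators have worst-case error at least of order $n^{-4/5}$.
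\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be i.i.d.\ with unknown law $P$ on a finite set $\X$. We look for an estimator $\wh P_n$ whose loss
\[
\chi^2(P,\wh P_n)=\sum_{x\in\X}\frac{(P(x)-\wh P_n(x))^2}{\wh P_n(x)}
\]
is small with probability at least $1-\delta$. When $P$ is an arbitrary distribution on $d\le n$ points, Louati \cite{Lou} showed that the best uniform guarantee is of order
\begin{equation}\label{eq:lou}
\frac dn+\frac{\sqrt d\,\log(1/\delta)}{n}+\frac{d\log^2(1/\delta)}{n^2}
\end{equation}
for $\log(1/\delta)\lesssim n$. The coefficient $\sqrt d$ of $\log(1/\delta)/n$ is the price of confidence. It is absent from the classical asymptotics with $P$ fixed.

In \eqref{eq:lou}, $d$ is the number of outcomes, and also the number of parameters up to one. The formula does not tell us which of these matters, and in a structured model they are exponentially far apart.

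We therefore consider the standard structured models for discrete data \cite{Lau}. Let $V=\{1,\dots,k\}$ and $\X=\prod_{v\in V}\{0,\dots,q_v-1\}$, with $q_v\ge2$. Fix a known family $\F$ of nonempty subsets of $V$ that covers $V$, and let $\Ec$ be the space of functions $x\mapsto\sum_{F\in\F}g_F(x_F)$. The \emph{hierarchical log-linear model} $\M$ is the closure of
\[
\M_+=\{\text{positive distributions $P$ on $\X$ such that }\log P\in\Ec\}.
\]
Its \emph{interaction graph} $G$ joins two vertices when some $F\in\F$ contains both. Examples include product distributions, inhomogeneous Markov chains, Ising models, and Markov random fields on a given graph. The setting of \eqref{eq:lou} is the case $k=1$.

\paragraph{Main questions.}
Let $\tau^*(n,\delta)$ be the infimum of the thresholds $\tau$ for which some estimator satisfies
\begin{equation}\label{eq:goal}
\sup_{P\in\M}\P_P\big(\chi^2(P,\wh P_n)>\tau\big)\le\delta .
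\end{equation}
Let $\tau^*_{\rm prop}(n,\delta)$ be the same infimum over \emph{proper} estimators, those with values in $\M$. The probability in \eqref{eq:goal} is lower semicontinuous in $P$, so taking the supremum over $\M_+$ would change nothing. We address two questions.
\begin{itemize}
\item Which feature of the model takes the place of $d$ in the overhead $\sqrt d\log(1/\delta)/n$?
\item Can the necessary smoothing be carried out without leaving the model?
\end{itemize}

\subsection{Related Work}

\paragraph{Weaker losses.}
For unstructured distributions, Mourtada \cite{Mou} proved that the high-probability Kullback--Leibler rate is $(d+\log d\,\log(1/\delta))/n$. For graphical models with known structure, the usual guarantees depend on the number of parameters. The total variation rate for Ising models with $k$ vertices and $m$ edges is $\sqrt{(k+m)/n}$ \cite{DMR}. Bayesian networks of bounded in-degree can be learned in Kullback--Leibler divergence with a number of samples nearly linear in $k$ \cite{BGPV}.

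\paragraph{The $\chi^2$-divergence.}
Without structure, the expected loss is studied in \cite{KOPS} and its tails in \cite{ABCY,Lou}. With structure, the closest work is that of Arora, Bhattacharyya, Canonne and Yang \cite{ABCY}. They prove that error $\alpha$ requires $\Omega(2^{k/2}/\alpha)$ samples for binary Bayesian networks of in-degree one, by hiding a configuration behind a rarely active common parent. Their upper bound controls the divergence only on a subset of large probability. For the full divergence on a general graph, we know of no upper bound better than \eqref{eq:lou} with $d=|\X|$.

\paragraph{Our contribution.}
Call $x,y\in\X$ \emph{neighbours}, written $x\sim y$, if $\{v:x_v\ne y_v\}$ is nonempty and induces a connected subgraph of $G$. Every configuration has the same number of neighbours,
\begin{equation}\label{eq:dG}
d_G=\sum_{\substack{\emptyset\ne S\subseteq V\\ S\text{ connected}}}\ \prod_{v\in S}(q_v-1).
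\end{equation}
\begin{itemize}
\item In every hierarchical model, the price of confidence is $\sqrt{d_G}$ up to universal constants (Theorems \ref{thm:upper} and \ref{thm:lower}). For large $d_G$ and high confidence, it is $(2+o(1))\sqrt{d_G}$ (Corollary \ref{cor:sharp}).
\item An explicit smoothing map turns any proper estimate with small squared Hellinger error $r$ into an estimate with $\chi^2$-error $O(\sqrt{d_G}\,r)$ (Theorem \ref{thm:smooth}). This is the main technical result.
\item Proper estimators achieve the rate $1/n$ exactly in decomposable models. In all other models they lose a power of $n$ (Theorems \ref{thm:dec} and \ref{thm:nondec}).
\end{itemize}

\paragraph{Summary of bounds.}
Table \ref{tab} gives examples. The path and the star have the same number of outcomes and the same number of parameters, but their prices of confidence are of order $k$ and $2^{k/2}$.

\begin{table}[h]
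\centering
\caption{Bounds on $n\tau^*(n,\delta)$ up to universal constants, with $L=\log(1/\delta)$, for $n$ at least a large multiple of the upper bound. The last five rows concern $k$ binary variables.}
\label{tab}
\begin{tabular}{llll}
\toprule
Model & $d_G$ & Lower bound & Upper bound\\
\midrule
One variable, $d$ values \cite{Lou} & $d-1$ & $d+\sqrt d\,L$ & $d+\sqrt d\,L$\\
Independent variables & $k$ & $\sqrt k\,L$ & $\sqrt k\,(k\log k+L)$\\
Ising model on a path & $k(k+1)/2$ & $kL$ & $k(k\log k+L)$\\
Ising model on a cycle & $k^2-k+1$ & $kL$ & $k(k\log k+L)$\\
Ising model on a star & $2^{k-1}+k-1$ & $2^{k/2}L$ & $2^{k/2}(k\log k+L)$\\
Ising model on a clique & $2^k-1$ & $2^{k/2}L$ & $2^{k/2}(k^2\log k+L)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

An estimator is a map $\Phi$ from $\X^n$ to the distributions on $\X$. Throughout, $n\ge1$ and $\delta\in(0,1)$. We write $0$ for the all-zero configuration, $\delta_x$ for the Dirac mass at $x$, and $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The size of the parametrization is measured by
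\[
D=\sum_{F\in\F}\prod_{v\in F}q_v,\qquad \bar D=D\log(2|\F|).
\]
The \emph{clusters} of a pair $(x,z)\in\X^2$ are the connected components of the subgraph induced by $\{v:x_v\ne z_v\}$. Constants $C,C_0,C_1$ are universal, and $C_\eps$ depends only on $\eps$. The values of $C$ and $C_\eps$ may change from line to line.

\section{Main Results}

\subsection{The price of confidence in a hierarchical model}

\subsubsection{Upper bound by mutation and recombination}

We use two operations on distributions.
\begin{itemize}
\item \emph{Mutation.} $KP$ is the law of a uniformly chosen neighbour of a draw from $P$. Thus $KP(x)=d_G^{-1}\sum_{y\sim x}P(y)$.
\item \emph{Recombination.} Draw $x$ and $z$ independently from $Q$. Independently for each cluster of $(x,z)$, overwrite $x$ by $z$ on that cluster with probability $1/2$. The law of the result is denoted by $Q\circ Q$.
\end{itemize}
For $\eps\in(0,1/10]$ and $\eta\in(0,1)$, the \emph{smoothing} of a distribution $P_0$ is the distribution $Q$ that solves
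\begin{equation}\label{eq:Q}
Q=(1-\eps)\big[(1-\eta)P_0+\eta KP_0\big]+\eps\,Q\circ Q .
\end{equation}
The right-hand side is $2\eps$-Lipschitz in $Q$ for the $\ell^1$ norm. Hence $Q$ exists, is unique, and depends continuously on $(P_0,\eta)$. When $k=1$ we have $Q\circ Q=Q$, and \eqref{eq:Q} reduces to additive smoothing.

\begin{theorem}\label{thm:smooth}
For each $\eps\in(0,1/10]$ there exist $C_\eps>0$ and $\eta_\eps\in(0,1)$, independent of the model, with the following property. Let $P_0\in\M$, let $r>0$, and assume that $\eta=\sqrt{d_G}\,r<\eta_\eps$. Then the solution $Q$ of \eqref{eq:Q} satisfies
\[
\chi^2(P,Q)\le\Big((2+20\eps)\sqrt{d_G}+C_\eps\Big)\,r
\qquad\text{for all $P\in\M$ with }H^2(P,P_0)\le r .
\]
\end{theorem}

The main task is to control the configurations that $P_0$ severely underestimates. Mutation covers those that can be repaired by changing one connected set. Recombination covers the others, by producing them from two parents that are both rare. Their contribution then turns out to be of higher order.

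Smoothing a good Hellinger estimator gives the statistical bound.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_1$ such that, in every hierarchical model and for every $n\ge C_1\sqrt{d_G}\,(\bar D+\log(1/\delta))$, some estimator satisfies
\[
\sup_{P\in\M}\P_P\bigg(\chi^2(P,\wh P_n)>C_1\sqrt{d_G}\;\frac{\bar D+\log(1/\delta)}{n}\bigg)\le\delta .
\]
\end{theorem}

A Bayesian network with known structure belongs to the model whose sets $F$ consist of a vertex and its parents. For binary variables and bounded in-degree, $O(2^{k/2}(k\log k+\log(1/\delta))/\alpha)$ samples therefore give error $\alpha\le1$. This improves on the $2^k/\alpha$ provided by \eqref{eq:lou}, and meets the exponent in the lower bound of \cite{ABCY}.

\subsubsection{Lower bound for arbitrary estimators}

\begin{theorem}\label{thm:lower}
In every hierarchical model,
\[
\tau^*(n,\delta)\ge\max\Big\{2\big(\sqrt{d_G}-1\big),\ \tfrac25\sqrt{d_G}\Big\}\big(1-\delta^{1/n}\big)
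\ge\frac{\sqrt{d_G}}4\min\Big\{1,\frac{\log(1/\delta)}n\Big\}.
\]
\end{theorem}

Consequently, when $\log(1/\delta)\ge\bar D$, the sample complexity for error $\alpha<1/4$ is
\[
\Theta\big(\sqrt{d_G}\,\log(1/\delta)/\alpha\big),
\]
with universal constants. At fixed confidence, the two bounds differ by a factor $O(\bar D)$. In particular, Ising models on a sequence of graphs can be learned under $\chi^2$-divergence from polynomially many samples if and only if the graphs have polynomially many connected vertex subsets. At high confidence, the leading constants also agree.

\begin{corollary}\label{cor:sharp}
Along any sequence of models, sample sizes and confidence levels such that $d_G\to\infty$, $D\log(n+1)=o(\log(1/\delta))$ and $\sqrt{d_G}\log(1/\delta)=o(n)$,
\[
\tau^*(n,\delta)=(2+o(1))\,\frac{\sqrt{d_G}\,\log(1/\delta)}{n}.
\]
\end{corollary}

\begin{remark}
The term $\sqrt{d_G}\,\bar D/n$ in Theorem \ref{thm:upper}, which does not involve $\delta$, is not optimal in general. For $k=1$ it is of order $d^{3/2}/n$, while \eqref{eq:lou} has $d/n$. We do not determine the exact order of $\tau^*$ at fixed confidence, and we make no claim of computational efficiency.
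\end{remark}

\subsection{Guarantees for proper estimators}

The solution of \eqref{eq:Q} need not belong to $\M$. Whether one has to leave $\M$ depends on a classical property. The model is \emph{decomposable} if $G$ is chordal and every clique of $G$ is contained in some $F\in\F$ \cite{Lau}.

\subsubsection{Upper bound for decomposable models}

\begin{theorem}\label{thm:dec}
If $\M$ is decomposable, there is a constant $C(\M)$ such that, for all $n$ and $\delta$,
\[
\tau^*_{\rm prop}(n,\delta)\le C(\M)\,\frac{1+\log(1/\delta)}n .
\]
\end{theorem}

\subsubsection{Lower bound for all other models}

\begin{theorem}\label{thm:nondec}
If $\M$ is not decomposable, there is $\gamma<1$ such that, for all $n$ and $\delta$,
\[
\tau^*_{\rm prop}(n,\delta)\ge\tfrac25\big(1-\delta^{1/n}\big)^{\gamma}.
\]
One may take
\begin{enumerate}
\item[(a)] $\gamma=4/5$, if $G$ is not chordal;
\item[(b)] $\gamma=(2^m-2)/(2^m-1)$, if some clique of size $m$ is contained in no $F\in\F$;
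\item[(c)] $\gamma=2m/(m^2+1)$, if $G$ has an induced complete bipartite subgraph $K_{m,m}$ with $m\ge2$.
\end{enumerate}
\end{theorem}

For a fixed model and fixed $\delta$, this bound is of order $n^{-\gamma}$, whereas $\tau^*$ is of order $1/n$. Every penalized maximum likelihood estimator is proper, so all of them have a suboptimal rate in a non-decomposable model. By (c), the exponent can be arbitrarily small, even for Ising models.

\section{Proof techniques}

\subsection{Lower bounds}

Put $\rho=1-\delta^{1/n}$ and $P^{(x)}=(1-\rho)\delta_0+\rho\delta_x$. We examine the estimator on a constant sample, as in \cite[Lemma 1]{Mou} and \cite[Lemma 1]{Lou}. The role of the graph is to decide which two-point distributions belong to the model.

\begin{lemma}\label{lem:two}
Suppose that $\Phi$ satisfies \eqref{eq:goal} with $\tau<\infty$, and let $Q=\Phi(0,\dots,0)$. Then, for every $x\sim0$,
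\begin{equation}\label{eq:two}
\frac{1-Q(0)}{Q(0)}\le\tau,\qquad \chi^2(P^{(x)},Q)\le\tau,\qquad Q(x)\ge\frac{\rho^2}{\tau+2\rho}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\{v:x_v\neq0\}$ and
\[
g(y)=\sum_{v\in V}\mathbf 1\big(y_v\notin\{0,x_v\}\big)+\sum_{\text{edges }uv\subseteq S}\mathbf 1(\text{exactly one of $y_u,y_v$ is }0).
\]
This function belongs to $\Ec$ and is nonnegative. Since $S$ is connected, it vanishes only at $0$ and $x$. Fix $v_0\in S$ and $\rho'\in(0,\rho)$. As $t\to\infty$, the element of $\M_+$ proportional to $e^{-tg(y)}(\rho'/(1-\rho'))^{\mathbf 1(y_{v_0}\ne0)}$ converges to $(1-\rho')\delta_0+\rho'\delta_x$. This distribution thus belongs to $\M$, and so does $\delta_0$.

Under both, the sample $(0,\dots,0)$ has probability greater than $\delta$. By \eqref{eq:goal}, both are within divergence $\tau$ of $Q$. The case of $\delta_0$ is the first inequality, and letting $\rho'\to\rho$ gives the second. The third follows from $\tau\ge(\rho-Q(x))^2/Q(x)\ge\rho^2/Q(x)-2\rho$.
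\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the setting of Lemma \ref{lem:two}, let $s=1-Q(0)\in(0,1)$. Some $x\sim0$ has $Q(x)\le s/d_G$. By the Cauchy--Schwarz inequality,
\[
1+\tau\ge\frac{(1-\rho)^2}{1-s}+\frac{d_G\rho^2}{s}\ge\big(1-\rho+\sqrt{d_G}\,\rho\big)^2,
\]
so $\tau\ge2(\sqrt{d_G}-1)\rho$. Moreover $s\le\tau$, so \eqref{eq:two} gives $d_G\rho^2\le\tau(\tau+2\rho)$. Therefore
\[
\tau\ge(\sqrt{d_G+1}-1)\rho\ge(\sqrt2-1)\sqrt{d_G}\,\rho\ge\tfrac25\sqrt{d_G}\,\rho .
\]
Finally, $\rho\ge(1-e^{-1})\min\{1,\log(1/\delta)/n\}$.
\end{proof}

The next proof uses binomial identities that hold in non-decomposable models. Such identities are studied in \cite{GMS}.

\begin{proof}[Proof of Theorem \ref{thm:nondec}]
Let $\Phi$ be proper and satisfy \eqref{eq:goal}, so that $Q=\Phi(0,\dots,0)\in\M$. For $S\subseteq V$, let $1_S\in\X$ be its indicator vector and put $w(S)=Q(1_S)/Q(0)$. Theorem \ref{thm:lower} gives $2\rho\le5\tau$. Hence \eqref{eq:two} implies
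\[
w(S)\le\tau\ \text{ for all }S\ne\emptyset,\qquad w(S)\ge\frac{\rho^2}{6\tau}\ \text{ for all connected }S\neq\emptyset .
\]
Suppose that $\prod_{i=1}^aw(S_i)=\prod_{j=1}^bw(S'_j)$, where $a<b$, all the sets are nonempty, and the $S_i$ are connected. Then $(\rho^2/(6\tau))^a\le\tau^b$, and so
\[
\tau\ge(\rho^2/6)^{a/(a+b)}\ge\tfrac25\,\rho^{2a/(a+b)} .
\]
It remains to find such identities. By continuity, it suffices to verify them for $Q\in\M_+$. In that case the multilinear expansion of $\log Q$ on $\{0,1\}^V$ gives $\log w(S)=\sum_{\emptyset\ne R\subseteq S}\theta_R$, where $\theta_R=0$ unless $R$ is contained in some $F\in\F$.

(a) Let $Z$ be a chordless cycle of length at least four. Two non-adjacent vertices $u,v$ of $Z$ cut it into two paths $S_1,S_2$, each containing $u$ and $v$. The only cliques in $Z$ are vertices and edges, so
\[
w(S_1)\,w(S_2)=w(Z)\,w(\{u\})\,w(\{v\}).
\]
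Here $(a,b)=(2,3)$.

(b) If $Z$ is the given clique, then $\theta_Z=0$. By M\"obius inversion, the product of $w(S)$ over the nonempty even subsets of $Z$ equals the product over its odd subsets. Here $(a,b)=(2^{m-1}-1,2^{m-1})$.

(c) If $I$ and $J$ are the two sides, then
\[
\prod_{i\in I}w(\{i\}\cup J)=w(I\cup J)\prod_{j\in J}w(\{j\})^{m-1}.
\]
Here $(a,b)=(m,m^2-m+1)$.

Every non-decomposable model falls under (a) or (b).
\end{proof}

\subsection{Upper bounds}

We begin with the only structural property needed for Theorem \ref{thm:smooth}. Exchanging clusters between two independent copies of a Markov field preserves their joint law. This observation underlies van den Berg's uniqueness criterion \cite{vdB} and Houdayer's Monte Carlo algorithm \cite{Hou}.

Let $(x,z)$ have clusters $S_1,\dots,S_m$. For $\sigma\in\{-1,1\}^m$, let $x^\sigma$ be obtained from $x$ by copying $z$ on each $S_i$ with $\sigma_i=-1$. The $2^m$ pairs $(x^\sigma,x^{-\sigma})$ form the \emph{orbit} of $(x,z)$. They all have the same clusters, and the orbits partition $\X^2$.

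\begin{lemma}\label{lem:swap}
For $g\in\Ec$, the map $\sigma\mapsto g(x^\sigma)$ is affine. In particular, $g(x)+g(z)$ is constant on each orbit. For $P\in\M_+$, the product $P(x)P(z)$ is constant on each orbit, and $P\circ P=P$.
\end{lemma}

\begin{proof}
Each $F\in\F$ is a clique, so it meets at most one cluster. Thus $g_F(x^\sigma_F)$ depends on at most one coordinate of $\sigma$, which proves the first two claims. Apply them to $g=\log P$. Recombination replaces $(x,z)$ by a uniform element of its orbit and returns the first coordinate, so it preserves $P$.
\end{proof}

For the next three lemmas, fix $P,P_0\in\M_+$ with $H^2(P,P_0)\le r$. Let $\eta=\sqrt{d_G}\,r\le1/4$ and let $Q$ solve \eqref{eq:Q}. Set
\[
h=\log(P/P_0)\in\Ec,\qquad \xi=\chi^2(P,Q),
\]
\[
A=\{|h|>\eps\},\qquad B=\{h>1/\eps\},\qquad B'=\{h>1/\eps-2\eps\}.
\]
We have $H^2(P,P_0)=\sum_xP(x)(1-e^{-h(x)/2})^2$, and $e^{\eps-1/(2\eps)}\le\eps$ for $\eps\le1/10$. It follows that
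\begin{equation}\label{eq:mass}
P(A)\le C_\eps r,\qquad P_0(B)\le P(B)\le P(B')\le\frac r{(1-\eps)^2}.
\end{equation}
As in \cite{Mou,Lou}, we first isolate the severely underestimated outcomes.

\begin{lemma}\label{lem:decomp}
Let $\eta'=\eta(1-\eps)/(1-2\eps)$. Then $Q\ge(1-\eta')P_0$, and
\[
\xi\le(1+2\eps)\eta+C_\eps(r+\eta^2)+\sum_{x\in B}\frac{P(x)^2}{Q(x)} .
\]
\end{lemma}

\begin{proof}
Note that $\eta'\le(1+2\eps)\eta\le1/2$. If $Q'\ge(1-\eta')P_0$, then $Q'\circ Q'\ge(1-\eta')^2P_0$ by Lemma \ref{lem:swap}. Also,
\[
(1-\eps)(1-\eta)+\eps(1-\eta')^2\ge1-(1-\eps)\eta-2\eps\eta'=1-\eta' .
\]
The contraction in \eqref{eq:Q} therefore preserves the closed set of such distributions $Q'$, and its fixed point lies in this set.

Write $Q=Q_1+Q_2$, where $Q_1=(1-\eta')P_0$ and $Q_2\ge0$ has mass $\eta'$. Outside $B$, the Cauchy--Schwarz inequality gives, pointwise,
\begin{align*}
\frac{(P-Q)^2}{Q}\le\frac{(P-Q_1)^2}{Q_1}+Q_2
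&\le\frac{4(P-P_0)^2}{P_0}+4\eta'^2P_0+Q_2\\
&\le4\big(1+e^{1/(2\eps)}\big)^2\big(\sqrt P-\sqrt{P_0}\big)^2+4\eta'^2P_0+Q_2 .
\end{align*}
On $B$, we use $(P-Q)^2/Q\le P^2/Q+P_0+Q_2$. Summing and applying \eqref{eq:mass} proves the claim.
\end{proof}

To bound the remaining sum, we pair $x\in B$ with a configuration $z\notin A$ and try to repair $x$ by copying a single cluster from $z$. Let $\T$ be the set of pairs for which this fails. That is, $(x,z)\in\T$ if $x\in B$, $z\notin A$, and $h(y)>\eps$ for every $y$ obtained from $x$ by copying $z$ on exactly one cluster. The next lemma compares these pairs with the pairs whose two members are both rare.

\begin{lemma}\label{lem:cube}
Every orbit $\omega$ satisfies $|\omega\cap\T|\le|\omega\cap(A\times A)|$. If $\omega$ meets $\T$, then every pair in $\omega$ has at least one member in $A$.
\end{lemma}

\begin{proof}
We may assume that $\omega$ is the orbit of some $(x,z)\in\T$. By Lemma \ref{lem:swap},
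\[
h(x^\sigma)=\frac s2+\sum_{i=1}^mb_i\sigma_i,\qquad s=h(x)+h(z)>\frac1\eps-\eps .
\]
Since $h(x^\sigma)+h(x^{-\sigma})=s>2\eps$, the second claim holds. For the first, we consider two cases.

Suppose that $|b_i|>\eps$ for some $i$. Let $\sigma$ index a pair of $\T$, and let $\sigma'$ be $\sigma$ with its $i$-th sign reversed. The definition of $\T$ gives $h(x^{\sigma'})>\eps$. Moreover,
\[
|h(x^{-\sigma'})|\ge2|b_i|-|h(x^{-\sigma})|>\eps .
\]
Thus $\sigma\mapsto\sigma'$ is an injection from $\omega\cap\T$ into $\omega\cap(A\times A)$.

Suppose now that $|b_i|\le\eps$ for all $i$. Take $\sigma$ uniform, and let $Y=\sum_ib_i\sigma_i/\eps$ have variance $\nu$. The fraction of pairs in $\omega$ whose second member lies outside $A$ is
\[
\beta=\P\big(|Y-s/(2\eps)|\le1\big),\qquad\text{where } s/(2\eps)>49 .
\]
If $\nu\le81$, Chebyshev's inequality gives $\beta\le81/48^2<1/3$. If $\nu>81$, we use the Berry--Esseen theorem. The summands of $Y$ are bounded by one, so the distribution function of $Y/\sqrt\nu$ is uniformly within $\nu^{-1/2}$ of the standard normal one. Hence
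\[
\beta\le\frac2{\sqrt{2\pi\nu}}+\frac2{\sqrt\nu}<\frac13 .
\]
The set $\T$ occupies a fraction at most $\beta$ of $\omega$. By symmetry, $A\times A$ occupies a fraction at least $1-2\beta\ge\beta$.
\end{proof}

\begin{lemma}\label{lem:res}
If $P(A)\le\eps$ and $\xi\le1$, then
\[
\sum_{x\in B}\frac{P(x)^2}{Q(x)}\le(1+16\eps)\eta+C_\eps(\xi+r)^{3/2}.
\]
\end{lemma}

\begin{proof}
For $x\in B$, write $P(x)(1-P(A))=U(x)+W(x)$, where
\[
U(x)=\sum_{z\notin A:\ (x,z)\notin\T}P(x)P(z),\qquad W(x)=\sum_{z:\ (x,z)\in\T}P(x)P(z).
\]

\emph{The mutation term.} For each $z$ in the sum defining $U(x)$, choose a cluster whose exchange turns $(x,z)$ into a pair $(y,z')$ with $h(y)\le\eps$. Then $y\sim x$. By Lemma \ref{lem:swap},
\[
P(x)P(z)=P(y)P(z')\le e^\eps P_0(y)P(z'),\qquad h(z')=h(x)+h(z)-h(y)>1/\eps-2\eps .
\]
For fixed $x$, the map $z\mapsto(y,z')$ is injective, because the exchanged cluster is the set on which $x$ and $y$ differ. Hence
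\[
U(x)\le e^\eps\sum_{y\sim x}P_0(y)\,P(B')=e^\eps d_G\,KP_0(x)\,P(B').
\]
We also have $Q\ge(1-\eps)\eta KP_0$ and $\sum_{x\in B}U(x)\le P(B)$. Using \eqref{eq:mass} and $d_Gr^2=\eta^2$, we obtain
\begin{equation}\label{eq:U}
\sum_{x\in B}\frac{U(x)^2}{Q(x)}\le\frac{e^\eps d_GP(B')P(B)}{(1-\eps)\eta}\le\frac{e^\eps\,\eta}{(1-\eps)^5}.
\end{equation}

\emph{The recombination term.} For an orbit $\omega$, let $p_\omega$ be the common value of $P(x)P(z)$ on $\omega$, and let $Q_\omega=\sum_{(x,z)\in\omega}Q(x)Q(z)$. Writing $\omega(x,z)$ for the orbit of $(x,z)$, we have
\[
Q(x)\ge\eps\,(Q\circ Q)(x)=\eps\sum_{z}\frac{Q_{\omega(x,z)}}{|\omega(x,z)|}.
\]
The Cauchy--Schwarz inequality in $z$ therefore gives
\begin{equation}\label{eq:W1}
\sum_{x\in B}\frac{W(x)^2}{Q(x)}\le\frac1\eps\sum_{\omega}\frac{|\omega\cap\T|\,|\omega|\,p_\omega^2}{Q_\omega}.
\end{equation}
For $E\subseteq\X^2$, define
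\[
I(E)=\sum_{(x,z)\in E}\frac{P(x)^2P(z)^2}{Q(x)Q(z)} .
\]
If $E\subseteq\omega$, then $|E|\,p_\omega\le\sqrt{I(E)\,Q_\omega}$, again by Cauchy--Schwarz. Apply this to $E=\omega\cap(A\times A)$ and to $E=\omega$. Together with Lemma \ref{lem:cube}, this bounds the summand in \eqref{eq:W1} by
\[
\sqrt{I(\omega\cap(A\times A))\,I(\omega)} .
\]
Only orbits that meet $\T$ contribute, and these are contained in $(A\times\X)\cup(\X\times A)$. Let $J=\sum_{x\in A}P(x)^2/Q(x)$. Then $I(A\times A)=J^2$ and $I(A\times\X)=I(\X\times A)=J(1+\xi)\le2J$. A last use of Cauchy--Schwarz, over the orbits, yields
\begin{equation}\label{eq:W2}
\sum_{x\in B}\frac{W(x)^2}{Q(x)}\le\frac1\eps\sqrt{J^2\cdot4J}=\frac{2J^{3/2}}\eps .
\end{equation}
Since $P^2/Q\le(P-Q)^2/Q+2P$, we have $J\le\xi+2P(A)\le\xi+C_\eps r$.

\emph{Conclusion.} On $B$,
\[
P^2\le(1-\eps)^{-2}\big[(1+\eps)U^2+(1+1/\eps)W^2\big].
\]
Combine this with \eqref{eq:U} and \eqref{eq:W2}. The coefficient of $\eta$ is at most $(1-\eps)^{-9}$, which by convexity is at most $1+16\eps$ for $\eps\le1/10$.
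\end{proof}

The bound of Lemma \ref{lem:res} involves $\xi$ itself, with an exponent larger than one. A continuity argument removes this dependence.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
First let $P_0\in\M_+$. Since $r\le\eta$, by \eqref{eq:mass} we can choose $\eta_\eps\le1/4$ so small that $P(A)\le\eps$ whenever $H^2(P,P_0)\le r$. Lemmas \ref{lem:decomp} and \ref{lem:res} then provide a constant $C_\eps$, which we now fix, with the following property. For every $P\in\M_+$ with $H^2(P,P_0)\le r$ and $\xi=\chi^2(P,Q)\le1$,
\begin{equation}\label{eq:boot}
\xi\le(2+18\eps)\eta+C_\eps r+C_\eps(\xi+\eta)^{3/2}.
\end{equation}
Let $\xi_0=(2+20\eps)\eta+C_\eps r$, so that $\xi_0\le(4+C_\eps)\eta$. After decreasing $\eta_\eps$, we have $\xi_0\le1$ and $C_\eps(\xi_0+\eta)^{3/2}\le\eps\eta$. By \eqref{eq:boot}, no $P\in\M_+$ with $H^2(P,P_0)\le r$ can have $\chi^2(P,Q)=\xi_0$.

Fix $P\in\M_+$ with $H^2(P,P_0)\le r$. For $t\in[0,1]$, let
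\[
P_t=e^{th-\Lambda(t)}P_0\in\M_+,\qquad \Lambda(t)=\log\sum_xP_0(x)e^{th(x)} .
\]
Then $P_1=P$ and $H^2(P_t,P_0)=2-2\exp(\Lambda(t/2)-\Lambda(t)/2)$. This quantity is nondecreasing in $t$ because $\Lambda$ is convex, so it is at most $r$ along the whole path. The continuous function $t\mapsto\chi^2(P_t,Q)$ therefore never equals $\xi_0$. At $t=0$, Lemma \ref{lem:decomp} gives
\[
\chi^2(P_0,Q)\le\frac{\eta'}{1-\eta'}\le(2+4\eps)\eta<\xi_0 .
\]
Hence $\chi^2(P,Q)<\xi_0$.

For general $P,P_0\in\M$, take sequences $P^j\to P$ and $P_0^j\to P_0$ in $\M_+$. Apply the bound with $r_j=\max\{r,H^2(P^j,P^j_0)\}$, which tends to $r$. The corresponding solutions of \eqref{eq:Q} converge to $Q$, and the lower semicontinuity of $\chi^2$ concludes the proof.
\end{proof}

The remaining proofs use two Hellinger estimators, which are provided by Fact \ref{fact} in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
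Let $P_0$ be the estimator of Fact \ref{fact}(ii), and let $r=C_0(\bar D+\log(1/\delta))/n$. Smooth $P_0$ with $\eps=1/10$ and $\eta=\sqrt{d_G}\,r$. If $C_1$ is large enough, the assumption on $n$ ensures that $\eta<\eta_{1/10}$. With probability at least $1-\delta$, Theorem \ref{thm:smooth} bounds the loss by $(4+C_{1/10})\sqrt{d_G}\,r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The lower bound follows from Theorem \ref{thm:lower}, since $\log(1/\delta)/n\to0$. For the upper bound, fix $\eps$ and smooth the maximum likelihood estimator of Fact \ref{fact}(i). Here $r=(1+o(1))\log(1/\delta)/n$ and $\eta\to0$. Theorem \ref{thm:smooth} gives
\[
\limsup\frac{n\tau^*(n,\delta)}{\sqrt{d_G}\log(1/\delta)}\le2+20\eps ,
\]
and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
Since $G$ is chordal, its vertices can be ordered so that the set $\pa(v)$ of earlier vertices adjacent to $v$ is a clique for every $v$ \cite{Lau}. Summing out the variables in reverse order shows that every $P\in\M_+$ equals $\prod_vP(x_v\mid x_{\pa(v)})$. Conversely, every product of positive kernels of this form belongs to $\M_+$, because each clique $\{v\}\cup\pa(v)$ lies in some $F\in\F$.

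Let $P_0\in\M_+$ be the estimator of Fact \ref{fact}(ii), and let $r=C_0(\bar D+\log(1/\delta))/n$. Define $Q\in\M_+$ by additive smoothing of each conditional distribution:
\[
Q(x_v\mid x_{\pa(v)})=\frac{P_0(x_v,x_{\pa(v)})+r}{P_0(x_{\pa(v)})+q_vr}.
\]
It suffices to show that $H^2(P,P_0)<r$ implies $\chi^2(P,Q)\le C(\M)r$. By continuity we may assume $P\in\M_+$.

For every event $E$ we have $P(E)\le2P_0(E)+2r$, and the same holds with $P$ and $P_0$ exchanged. Hence
\[
\frac{P(x_v\mid x_{\pa(v)})}{Q(x_v\mid x_{\pa(v)})}\le\frac{2P(x_v,x_{\pa(v)})+(q_v+2)r}{P_0(x_v,x_{\pa(v)})+r}\le q_v+6,
\]
so $P\le RQ$ with $R=\prod_v(q_v+6)$.

Each kernel of $Q$ is a mixture of the kernel of $P_0$ and the uniform law, the latter with weight at most $q_vr/P_0(x_{\pa(v)})$. Coupling the variables one at a time shows that the total variation distance between $P_0$ and $Q$ is at most $k|\X|r$. Thus $H^2(P_0,Q)\le2k|\X|r$, and
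\[
\chi^2(P,Q)\le(1+\sqrt R)^2H^2(P,Q)\le(1+\sqrt R)^2(2+4k|\X|)\,r .\qedhere
\]
\end{proof}

\appendix
\section{Additional results and proofs}

The following bounds come from classical arguments: the method of types for (i), and the testing method of Le Cam and Birg\'e \cite{LC,Bir} for (ii).

\begin{fact}\label{fact}
In every hierarchical model, there are estimators $P_0$ for which the following bounds hold with probability at least $1-\delta$, for every $P\in\M$.
\begin{enumerate}
\item[(i)] A maximum likelihood estimator $P_0\in\M$ satisfies $H^2(P,P_0)\le(D\log(n+1)+\log(1/\delta))/n$.
\item[(ii)] Some estimator $P_0\in\M_+$ satisfies $H^2(P,P_0)<C_0(\bar D+\log(1/\delta))/n$.
\end{enumerate}
\end{fact}

\begin{proof}
(i) Let $N$ be the vector of the $D$ marginal counts of the sample on the sets $F\in\F$. It takes at most $(n+1)^D$ values and determines the likelihood on $\M$. For each value $t$, fix a maximizer $\wh P_t$ of the likelihood on the compact set $\M$. Exponential tilting by any $g\in\Ec$ preserves $\M$. Differentiating along the tilt gives $\E_{\wh P_t}g=\frac1n\sum_ig(X_i)$ on $\{N=t\}$. Thus, for $P,P'\in\M_+$,
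\[
\P_P(N=t)=\P_{P'}(N=t)\,e^{-n\E_{\wh P_t}\log(P'/P)}\le e^{-n\E_{\wh P_t}\log(P'/P)} .
\]
Let $P'\to\wh P_t$ and use $\mathrm{KL}\ge H^2$. This gives $\P_P(N=t)\le e^{-nH^2(P,\wh P_t)}$, which extends to $P\in\M$ by continuity. A union bound over $t$ proves (i).

(ii) We use three known results.
\begin{itemize}
\item If $f(\theta,y)$ is, for each $y$, a polynomial of degree at most $\ell$ in $\theta\in\mathbb R^D$, then the sets $\{y:f(\theta,y)\ge0\}$ form a class of VC dimension at most $2D\log_2(12\ell)$ \cite[Theorem 8.3]{AB}.
\item In a class of VC dimension $\nu$, a family of sets whose pairwise symmetric differences have probability at least $\alpha$ has at most $e(\nu+1)(2e/\alpha)^\nu$ members \cite{Hau}.
\item Two closed convex sets of distributions on $\X$ at $H$-distance at least $t$ can be tested against each other, from $n$ observations, with both error probabilities uniformly at most $e^{-nt^2/2}$ \cite[Chapter 16]{LC}.
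\end{itemize}
Let $s>0$, and let $\mathcal N$ be a maximal $s$-separated subset of $\M_+$ for the distance $H$. Fix $P_*\in\mathcal N$ and $R\ge1$. We first count the points of $\mathcal N$ within distance $Rs$ of $P_*$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^\X$, and let $u$ be independent of $Z$ and uniform on $[-2Rs,2Rs]$. To each such point $P'$ associate the event
\[
E_{P'}=\big\{\langle Z,\sqrt{P'}-\sqrt{P_*}\rangle\ge u\big\}.
\]
We can write $\sqrt{P'(x)}=\prod_{F}\theta_F(x_F)$, which has degree $|\F|$ in $D$ real parameters. These events therefore form a class of VC dimension at most $C\bar D$.

Consider two distinct such points. With probability at least $0.61-2\times0.05>1/2$, their inner products differ by at least $s/2$ and both lie in $[-2Rs,2Rs]$. The symmetric difference of their events thus has probability at least $1/(16R)$. By the packing bound, the number of points is at most $\exp(C\bar D\log_2(2R))$. We now fix this constant $C$.

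For each pair of points of $\mathcal N$ at distance $t\ge4s$, test the two Hellinger balls of radius $t/4$ around them. These balls are convex, so the errors are at most $e^{-nt^2/8}$. Let $P_0$ be a point of $\mathcal N$ that wins all its tests, or an arbitrary point of $\mathcal N$ if there is none.

Given $P\in\M$, choose $P_*\in\mathcal N$ with $H(P,P_*)\le s$. Grouping its opponents by distance, we see that $P_*$ loses a test with probability at most
\[
\sum_{j\ge2}\exp\big(C\bar D(j+2)-4^jns^2/8\big).
\]
For $ns^2=(2C+1)(\bar D+\log(1/\delta))$, this sum is at most $\sum_{j\ge2}(\delta e^{-\bar D})^j\le\delta$. If $P_*$ wins all its tests, then $H(P_0,P_*)<4s$, and so $H(P,P_0)<5s$.
\end{proof}

\end{document}
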